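# The Critical Noise Intensity for Boundary Stabilization of a Refined Stochastic Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined stochastic wave equation of Lü and Zhang carries an Itô term in the equation for the displacement. Its exact controllability requires two diffusion controls besides the boundary control. We determine how well the boundary control stabilizes it alone. Assume that there is no first order term, that the lower order coefficients are bounded adapted processes independent of the space variable, and that the coefficient of the displacement noise has constant modulus $\sigma>0$. Let $T_0$ be the minimal time for exact controllability of the deterministic wave equation from the same part of the boundary. On any bounded $C^2$ domain, in any dimension, the system is exponentially stabilizable in mean square if and only if $\sigma^2T_0<4$. The supremum of the decay rates is then $\frac{\theta}{T_0}\tanh\frac\theta2$, where $\frac{\theta}{\sinh\theta}=\frac{\sigma^2T_0}{4}$. In particular, the boundary control never gives null controllability. When the potential vanishes, one distributed control acting only in the diffusion of the velocity equation restores null controllability in every time larger than $T_0$.

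**Key Words.** Refined stochastic wave equation, mean-square stabilization, critical noise intensity, minimal control time, transmutation.

**AMS subject classifications.** Primary, 93E15; Secondary, 93B05, 93B07, 60H15.

## 1. Introduction

Let $G\subset\mathbb R^n$ be a bounded connected open set with $C^2$ boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. Let $W$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. We study the system

$$
\begin{cases}
dy=\hat y\,dt+(a_4y+f)\,dW(t)&\text{in }(0,\infty)\times G,\\
d\hat y-\sum_{j,k=1}^n(a^{jk}y_{x_j})_{x_k}dt=a_2y\,dt+(a_3y+g)\,dW(t)&\text{in }(0,\infty)\times G,\\
y=\chi_{\Gamma_0}h&\text{on }(0,\infty)\times\Gamma,\\
(y(0),\hat y(0))=\mathbf y_0 .
\end{cases}\tag{1.1}
$$

The state $\mathbf y=(y,\hat y)$ lies in $H=L^2(G)\times H^{-1}(G)$, and $f,g,h$ are controls. This is the refined stochastic wave equation of Lü and Zhang [16], with their coefficients $a_1$ and $a_5$ equal to zero. When $a_4=0$ and $f=0$, it is the classical stochastic wave equation.

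Lü and Zhang proved that the classical equation is never exactly controllable. Under a geometric condition the refined one is, and none of its three controls can be omitted. They expected $h$ alone to suffice for null controllability [16, Section 9].

The refinement also changes the uncontrolled dynamics. The classical noise operator $\mathbf y\mapsto(0,a_3y)$ is compact on $H$. The new one, $\mathbf y\mapsto(a_4y,0)$, is not, and it feeds energy into all frequencies at the same rate. This goes unnoticed as long as $f$ is available to cancel it. We therefore ask:

> *How much noise in the displacement equation can the boundary control overcome on its own, and how fast can it then make the solution decay?*

Except in Theorem 2.3, we take $f=g=0$.

**Definition 1.1.** Let $\mu\in\mathbb R$. The system (1.1) is *stabilizable at rate $\mu$* if for every $\mathbf y_0\in H$ there is an adapted control $h$ such that

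$$
\mathcal J_\mu(\mathbf y_0,h):=\mathbb E\int_0^\infty e^{\mu t}\big(|\mathbf y(t)|_H^2+|h(t)|_{L^2(\Gamma_0)}^2\big)dt<\infty .
$$

It is *exponentially stabilizable* if this holds for some $\mu>0$. The supremum of all such $\mu\in\mathbb R$ is denoted by $\mu_*$.

We compute $\mu_*$ when the lower order coefficients do not depend on $x$ and $|a_4|=\sigma>0$ is constant. It depends on the geometry only through the deterministic minimal control time $T_0$. If $T_0<\infty$, it changes sign at $\sigma^2T_0=4$.

The following heuristic, which the proofs do not use, explains the number $4$. The noise turns a high frequency wave into two new waves, one following the same ray and one retracing it. (For such reflections in time, see [2].) Each receives energy at the relative rate $\kappa=\sigma^2/4$. On a piece of ray of length $\ell$ between two visits to $\Gamma_0$, the mean energies $e_\pm$ moving in the two directions should therefore obey

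$$
(\partial_t\pm\partial_r)e_\pm=\kappa(e_++e_-),\qquad 0<r<\ell .
$$

The best the control can do is to absorb whatever reaches the ends. This is the rod model of neutron transport [20], and it is critical at $\kappa\ell=1$.

The closest earlier results are the following.

- The exact controllability theorem of [16] was extended by Liao and Lü [12], Li, Liao and Lü [11], and Lü and Wang [15]. All of these use diffusion controls in both equations, on the whole of $G$.
- For stochastic heat equations with a noise coefficient independent of $x$, one drift control gives null controllability [14]. For constant noise coefficients, finite-dimensional feedback gives arbitrarily fast mean-square decay [8]. Our results show that both conclusions fail for (1.1).
- In finite dimensions, it is classical that multiplicative noise can limit stabilizability [1, 19]; see [10] for optimal rates.
- For one-dimensional hyperbolic systems, Bastin and Coron [4, Chapter 5] found a critical length for static boundary feedback in the deterministic case. Sufficient conditions for mean-square stabilization with randomly switching parameters are given in [21].

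We know of no earlier sharp noise threshold or exact optimal rate for (1.1), even for $n=1$.

To obtain the sharp constant on a general domain, we compare (1.1) with a one-dimensional system, in both directions.

- To construct controls, we superpose deterministic controlled waves that start and end at rest. This adapts the control transmutation method of Miller [17]; see also Ervedoza and Zuazua [7]. Two further points are needed. Every state is a superposition of such waves of duration only slightly above $T_0$. Moreover, their controls can be given vanishing moments, which removes the low frequencies of the one-dimensional problem.
- To bound the rate, we test (1.1) against a free wave that is almost invisible from $\Gamma_0$. We then average in frequency, in the spirit of Burq and Zworski [6], and apply the compactness-uniqueness argument of Bardos, Lebeau and Rauch [3].

Section 2 states the results, and Section 3 collects preliminaries. Section 4 reduces the construction of controls to a pair of transport equations. Sections 5 and 6 derive deterministic observability from stochastic stabilizability. The main results are proved in Section 7, and Section 8 lists some open problems.

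## 2. Main results

We use the spaces $L^2_{\mathbb F}$, $L^\infty_{\mathbb F}$ and $C_{\mathbb F}$ of adapted processes as in [16]. The matrix $(a^{jk})\in C^3(\overline G;\mathbb R^{n\times n})$ is symmetric and uniformly positive definite. Throughout,

$$
a_2,a_3\in L^\infty_{\mathbb F}(0,\infty;L^\infty(G)),\qquad a_4\in L^\infty_{\mathbb F}(0,\infty;\mathbb R).
$$

Thus $a_4$ may be random and time dependent, but it does not depend on $x$. Inequalities for $a_4$ are understood almost everywhere in $(0,\infty)\times\Omega$.

Let $T_0$ be the infimum of the times $T$ at which the deterministic equation

$$
y_{tt}-\sum_{j,k=1}^n(a^{jk}y_{x_j})_{x_k}=0,\qquad y|_\Gamma=\chi_{\Gamma_0}h,\tag{2.1}
$$

is exactly controllable in $H$ by controls $h\in L^2(0,T;L^2(\Gamma_0))$. We set $T_0=\infty$ if there is no such time. Since the speed of propagation is finite, $T_0>0$.

For $\sigma>0$, put

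$$
\kappa=\frac{\sigma^2}{4},\qquad L_\sigma(\mu)=\int_0^\infty\frac{d\rho}{\kappa(1+\rho)^2+2\mu\rho}\quad\text{for }\mu>-\frac{\sigma^2}2.\tag{2.2}
$$

The function $L_\sigma$ is continuous and decreases strictly from $\infty$ to $0$. Also, $L_\sigma(0)=4/\sigma^2$.

**Theorem 2.1.** *Let $\sigma>0$ and $\mu>-\sigma^2/2$.*

1) *If $a_2,a_3$ are independent of $x$, $|a_4|\le\sigma$, and $T_0<L_\sigma(\mu)$, then (1.1) is stabilizable at rate $\mu$.*

2) *If $|a_4|\ge\sigma$ and (1.1) is stabilizable at rate $\mu$, then $T_0\le L_\sigma(\mu)$. Here $a_2,a_3$ may depend on $x$.*

The two parts together answer our question.

**Theorem 2.2.** *Let $a_2,a_3$ be independent of $x$, and let $|a_4|=\sigma>0$. Then (1.1) is exponentially stabilizable if and only if*

$$
\sigma^2T_0<4 .
$$

*If $T_0<\infty$, then*

$$
\mu_*=\begin{cases}
\dfrac{\theta}{T_0}\tanh\dfrac\theta2,\quad\text{where }\theta>0,\ \dfrac{\theta}{\sinh\theta}=\dfrac{\sigma^2T_0}{4},&\text{if }\sigma^2T_0<4,\\[3mm]
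0,&\text{if }\sigma^2T_0=4,\\[1mm]
-\dfrac{\theta}{T_0}\tan\dfrac\theta2,\quad\text{where }0<\theta<\pi,\ \dfrac{\theta}{\sin\theta}=\dfrac{\sigma^2T_0}{4},&\text{if }\sigma^2T_0>4 .
\end{cases}
$$

**Remark 2.1.** Let $(a^{jk})$ be the identity. For a string of length $L$ controlled at one end, $T_0=2L$, and the criterion is $\sigma^2L<2$. For a ball of radius $R$ controlled on its whole boundary, $T_0=2R$, and the criterion is $\sigma^2R<2$. For smooth domains and coefficients, $T_0$ is described by the geometric control condition [3, 5]. We do not use that description.

**Remark 2.2.** The coefficients $a_2$ and $a_3$ have no effect on $\mu_*$ in Theorem 2.2, however large they are. If $T_0<\infty$, then $\mu_*\sim\frac2{T_0}\log\frac1\sigma$ as $\sigma\to0$. The bound on the rate is thus caused entirely by the term that distinguishes the refined model from the classical one.

The system is *null controllable at time $T$* if every $\mathbf y_0\in H$ can be steered to $\mathbf y(T)=0$ almost surely by adapted, square integrable controls. The next statement shows that the null controllability expected in [16, Section 9] fails for the refined equation.

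**Corollary 2.1.** *If $|a_4|\ge\sigma$ for some $\sigma>0$, then (1.1) with $f=g=0$ is not null controllable at any time. This holds even if $\Gamma_0=\Gamma$, and $a_2,a_3$ may depend on $x$.*

The control $g$ cannot cancel the term $a_4y\,dW$, which appears in the other equation. Nevertheless, it removes the obstruction.

**Theorem 2.3.** *Let $a_2=0$ and $f=0$, with no restriction on the size of $a_3$ or $a_4$. For every $T>T_0$, the system (1.1) is null controllable at time $T$ by controls*

$$
(g,h)\in L^2_{\mathbb F}(0,T;H^{-1}(G))\times L^2_{\mathbb F}(0,T;L^2(\Gamma_0)).
$$

*For $T<T_0$ it is not.*

## 3. Well-posedness and two weight functions

Let $A=-\sum\partial_{x_k}(a^{jk}\partial_{x_j})$ with Dirichlet conditions, and let $\{e_j\}$ be an orthonormal basis of $L^2(G)$ with $Ae_j=\lambda_j^2e_j$, $\lambda_j>0$. We give $H^{-1}(G)$ the norm $|A^{-1/2}\cdot|_{L^2(G)}$, so that the free wave group $S(t)$ is unitary on $H$. Put

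$$
U=L^2(\Gamma_0),\qquad \mathcal C\varphi=-\sum_{j,k=1}^na^{jk}\varphi_{x_j}\nu^k\Big|_{\Gamma_0},
$$

where $\nu$ is the outward unit normal. The control operator $B$ of (2.1) has first component zero, and its second component is the functional $\varphi\mapsto\langle h,\mathcal C\varphi\rangle_U$ on $D(A)$.

A *free wave* is a solution of $u''+Au=0$ on $\mathbb R$. The two quantities

$$
\|u\|_1^2=|A^{1/2}u|^2+|u'|^2,\qquad \|u\|_0^2=|u|^2+|A^{-1/2}u'|^2
$$

are constant in time. We use three classical facts.

- **(F1)** For every bounded interval $I$, one has $|\mathcal Cu|_{L^2(I;U)}\le C_I\|u\|_1$. Equivalently, $h\mapsto\int_0^{\,\cdot}S(\cdot-s)Bh(s)ds$ is bounded from $L^2(0,T;U)$ to $C([0,T];H)$ for every $T$. See [13, 18] and [16, Section 3].
- **(F2)** The equation (2.1) is exactly controllable at time $T$ if and only if $\|u\|_1\le C|\mathcal Cu|_{L^2(0,T;U)}$ for all free waves of finite energy [13, 18].
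- **(F3)** No eigenfunction $\varphi$ of $A$ satisfies $\mathcal C\varphi=0$. This is elliptic unique continuation [9, Section 17.2], applied after extending $\varphi$ by zero across $\Gamma_0$.

By (F1) and the contraction principle, (1.1) with $f=0$ has a unique solution in $C_{\mathbb F}([0,T];L^2(\Omega;H))$, for every $T$, in the sense that

$$
\begin{aligned}
\mathbf y(t)={}&S(t)\mathbf y_0+\int_0^tS(t-s)Bh\,ds+\int_0^tS(t-s)(0,a_2y)\,ds\\
&+\int_0^tS(t-s)(a_4y,\,a_3y+g)\,dW(s).
\end{aligned}\tag{3.1}
$$

This is the mild form of the usual transposition solution. If $\varphi$ is a finite sum of eigenfunctions and $g=0$, then

$$
\begin{aligned}
d\langle y,\varphi\rangle&=\langle\hat y,\varphi\rangle dt+a_4\langle y,\varphi\rangle dW,\\
d\langle\hat y,\varphi\rangle&=\big(-\langle y,A\varphi\rangle+\langle a_2y,\varphi\rangle+\langle h,\mathcal C\varphi\rangle_U\big)dt+\langle a_3y,\varphi\rangle dW .
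\end{aligned}\tag{3.2}
$$

**Lemma 3.1.** *If (1.1) is stabilizable at rate $\mu$, there is a constant $C$ such that every $\mathbf y_0\in H$ admits a control $h$ with*

$$
\mathcal J_\mu(\mathbf y_0,h)\le C|\mathbf y_0|_H^2,\qquad \mathbb E|\mathbf y(t)|_H^2\le Ce^{-\mu t}|\mathbf y_0|_H^2\quad(t\ge0).
$$

*Proof.* The pairs $(\mathbf y_0,h)$ with $\mathcal J_\mu<\infty$ form a Hilbert space under the norm $(|\mathbf y_0|_H^2+\mathcal J_\mu)^{1/2}$. By assumption, the map $(\mathbf y_0,h)\mapsto\mathbf y_0$ is onto $H$. The open mapping theorem gives the first bound.

Gronwall's inequality gives $\mathbb E|\mathbf y(t)|_H^2\le C\,\mathbb E\big(|\mathbf y(s)|_H^2+\int_s^t|h|_U^2\big)$ for $0\le t-s\le1$. For the second bound, take $s=0$ if $t\le1$, and integrate over $s\in(t-1,t)$ otherwise. $\square$

Both parts of Theorem 2.1 use the same weights. For $\mu>-2\kappa$, let $(\alpha,\beta)$ solve

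$$
\alpha'=-\mu\alpha-\kappa w,\qquad\beta'=\mu\beta+\kappa w,\qquad w=\alpha+\beta,\qquad\alpha(0)=1,\quad\beta(0)=0.\tag{3.3}
$$

**Lemma 3.2.** *Let $L=L_\sigma(\mu)$. Then $\alpha>0$ on $[0,L)$ and $\alpha(L)=0$, while $\beta\ge0$ and $w>0$ on $[0,L]$. For each $\ell\in(0,L)$ there is $\vartheta\in(0,1)$ such that*

$$
\kappa\int_0^\ell e^{\mu|r-s|}w(s)\,ds\le\vartheta\,w(r),\qquad0\le r\le\ell.\tag{3.4}
$$

*Proof.* Up to the first zero of $\alpha$, the ratio $\rho=\beta/\alpha$ satisfies

$$
\rho'=\kappa(1+\rho)^2+2\mu\rho,\qquad\rho(0)=0.
$$

By (2.2), the solution of this equation increases and blows up exactly at $r=L$. The functions $\alpha$ and $\beta$ are smooth and cannot vanish together. Hence $L$ is the first zero of $\alpha$, and the sign statements follow.

For $0\le r\le\ell<L$, integration of (3.3) gives

$$
\alpha(r)=\alpha(\ell)e^{\mu(\ell-r)}+\kappa\int_r^\ell e^{\mu(s-r)}w(s)ds,\qquad\beta(r)=\kappa\int_0^re^{\mu(r-s)}w(s)ds .
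$$

The left side of (3.4) therefore equals $w(r)-\alpha(\ell)e^{\mu(\ell-r)}$. Since $\alpha(\ell)>0$, (3.4) follows. $\square$

## 4. A reduction to a pair of transport equations

In this section we fix $\ell>T_0$ and an integer $N\ge0$. For $v\in L^2(\mathbb R;U)$ with compact support, put

$$
Z_v(r)=(Y_v(r),\hat Y_v(r))=\int_{-\infty}^rS(r-s)Bv(s)ds,\qquad\Phi v=\int_{\mathbb R}S(-s)Bv(s)ds .
$$

Then $Y_v'=\hat Y_v$ in $H^{-1}(G)$. The trajectory $Z_v$ vanishes to the left of the support of $v$, and equals $S(r)\Phi v$ to the right of it. Consider the closed subspace

$$
\mathcal V=\Big\{v\in L^2(\mathbb R;U):\ \operatorname{supp}v\subset[0,\ell],\ \ \Phi v=0,\ \ \int s^mv(s)ds=0\ \text{ for }0\le m\le N\Big\}.
$$

For $v\in\mathcal V$, the trajectory $Z_v$ vanishes outside $(0,\ell)$.

Let $\mathcal K=L^2(0,\ell;\mathcal V)$. Its elements are extended by zero outside $(0,\ell)$. For $\phi\in\mathcal K$, each value $\phi(r)$ is a control, and we evaluate its trajectory at time $r$:

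$$
(P\phi,\hat P\phi)=\int_0^\ell Z_{\phi(r)}(r)\,dr\in H .
$$

By (F1), this defines bounded operators $P$ and $\hat P$. On $\mathcal X=\mathcal K\times\mathcal K$ we define

$$
\Pi(p,q)=\big(P(p+q),\,\hat P(p-q)\big),\qquad\Xi(p,q)=p+q .
$$

**Lemma 4.1.** *The operator $\Pi:\mathcal X\to H$ is onto.*

*Proof.* Fix $\mathbf z\in H$ and $T_0<\ell_0<\ell_1<\ell_2<\ell$.

**Step 1.** We show that every interval $[b,b+\ell_1]$ supports a control $v$ with $\Phi v=\mathbf z$ whose moments of orders $0,\dots,N$ vanish.

Take a real $\chi\in C_0^\infty(0,\ell_1-\ell_0)$ with $\int\chi=1$ and $\int s^m\chi(s)ds=0$ for $1\le m\le N$. The entire function

$$
\gamma(\lambda)=1-\int\chi(s)e^{-i\lambda s}ds
$$

tends to $1$ at both ends of the real axis, so it has finitely many real zeros. Replacing $\chi$ by $c^{-1}\chi(\cdot/c)$, with $0<c<1$, replaces $\gamma(\lambda)$ by $\gamma(c\lambda)$. By avoiding countably many values of $c$, we may assume that $\gamma(\pm\lambda_j)\ne0$ for all $j$. Then $\inf_j|\gamma(\pm\lambda_j)|>0$, and

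$$
M=\mathrm{Id}-\int\chi(s)S(-s)ds
$$

is invertible on $H$.

Since $\ell_0>T_0$, there is $v_*$ supported in $[b,b+\ell_0]$ with $\Phi v_*=M^{-1}\mathbf z$. Put $v=v_*-\chi*v_*$. Then $\Phi v=M\Phi v_*=\mathbf z$. Convolution with $\chi$ preserves the moments up to order $N$, so those of $v$ vanish.

**Step 2.** Choose an integer $k_0$ with $\ell_1+\ell_1/k_0\le\ell_2$, and put $b_k=k\ell_1/k_0$ for $0\le k\le k_0$. Let $v_k$ be given by Step 1 on $[-b_k,\ell_1-b_k]$, and let $d_k=v_k-v_{k-1}$ for $k\ge1$.

Then $\Phi d_k=0$, the moments of $d_k$ up to order $N$ vanish, and $d_k$ is supported in $[-b_k,\ell_2-b_k]$. Since $v_0$ is supported in $[0,\infty)$ and $v_{k_0}$ in $(-\infty,0]$,

$$
\sum_{k=1}^{k_0}Z_{d_k}(0)=Z_{v_{k_0}}(0)-Z_{v_0}(0)=\Phi v_{k_0}=\mathbf z .
$$

**Step 3.** Let $\delta=\ell-\ell_2$. For $r\in(b_k,b_k+\delta)\subset(0,\ell)$, the translate $d_k(\cdot-r)$ belongs to $\mathcal V$, and its trajectory at time $r$ is $Z_{d_k}(0)$. Hence

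$$
\phi(r)=\frac1\delta\sum_{k=1}^{k_0}\mathbf 1_{(b_k,b_k+\delta)}(r)\,d_k(\cdot-r)
$$

satisfies $\Pi(\phi,0)=(P\phi,\hat P\phi)=\mathbf z$. $\square$

Next we lift the lower order terms of (1.1) to $\mathcal X$. Put

$$
\mathcal I\phi(r)=\int_0^r\phi(s)ds\quad(0<r<\ell),\qquad D_0\phi=\tfrac12(\phi,\phi),\qquad D_1\phi=\tfrac12(-\mathcal I\phi,\mathcal I\phi).
$$

**Lemma 4.2.** *For $\phi\in\mathcal K$, one has $\Pi D_0\phi=(P\phi,0)$ and $\Pi D_1\phi=(0,P\phi)$. If $\phi$ is a polynomial in $r$ of degree at most $N$ with coefficients in $\mathcal V$, then $P\phi=0$.*

*Proof.* The first identity is immediate. The second follows from

$$
\hat P\mathcal I\phi=\int_0^\ell\!\int_s^\ell\hat Y_{\phi(s)}(r)\,dr\,ds=\int_0^\ell\big(Y_{\phi(s)}(\ell)-Y_{\phi(s)}(s)\big)ds=-P\phi .
$$

For $v\in\mathcal V$, the function $c_j=\langle Y_v,e_j\rangle$ has compact support and solves $c_j''+\lambda_j^2c_j=\langle v,\mathcal Ce_j\rangle_U$. Multiplying by $r^m$ and integrating, we get

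$$
m(m-1)\int r^{m-2}c_j\,dr+\lambda_j^2\int r^mc_j\,dr=0,\qquad0\le m\le N,
$$

where the first term is absent for $m<2$. By induction, $\int r^mY_v(r)dr=0$ for $0\le m\le N$. $\square$

Let $\mathcal T$ be the transport semigroup on $\mathcal X$ with zero inflow:

$$
\mathcal T(t)(p,q)=\big(p(\cdot-t),\,q(\cdot+t)\big)\big|_{(0,\ell)} .
$$

It is a contraction semigroup, and $\mathcal T(t)=0$ for $t\ge\ell$. For a process $F$ with values in a Hilbert space, write $[F]_\mu^2=\mathbb E\int_0^\infty e^{\mu t}|F(t)|^2dt$.

**Proposition 4.1.** *Let $X_0\in\mathcal X$, and let $F_1,F_2$ be adapted $\mathcal X$-valued processes with $[F_1]_\mu+[F_2]_\mu<\infty$. Put*

$$
X(t)=\mathcal T(t)X_0+\int_0^t\mathcal T(t-s)F_1(s)ds+\int_0^t\mathcal T(t-s)F_2(s)dW(s).\tag{4.1}
$$

*Then there is an adapted $U$-valued control $h$ such that*

$$
\begin{aligned}
\Pi X(t)={}&S(t)\Pi X_0+\int_0^tS(t-s)Bh\,ds\\
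&+\int_0^tS(t-s)\Pi F_1\,ds+\int_0^tS(t-s)\Pi F_2\,dW(s),
\end{aligned}\tag{4.2}
$$

$$
[X]_\mu+[h]_\mu\le C\big(|X_0|+[F_1]_\mu+[F_2]_\mu\big).\tag{4.3}
$$

*Proof.* **Step 1.** For $V=(p,q)\in\mathcal X$, define

$$
h_V(t)=\int_0^\ell\big[p(r)(r+t)+q(r)(r-t)\big]dr\qquad(t>0)
$$

as a Bochner integral in $L^2(0,\infty;U)$, and set $h_V(t)=0$ for $t<0$. Then $h_V$ is supported in $[0,\ell]$, and $|h_V|_{L^2}\le\sqrt{2\ell}\,|V|$.

Let $R(y,\hat y)=(y,-\hat y)$. Trajectories of controls in $\mathcal V$ vanish outside $(0,\ell)$, so a change of variables gives

$$
\Pi\mathcal T(t)V=\int_0^\ell\big[Z_{p(r)}(r+t)+RZ_{q(r)}(r-t)\big]dr .
$$

As functions of $t$, the two terms under the integral solve (2.1), with the controls $p(r)(r+t)$ and $q(r)(r-t)$ respectively. Therefore

$$
\Pi\mathcal T(t)V=S(t)\Pi V+\int_0^tS(t-s)Bh_V(s)ds.\tag{4.4}
$$

**Step 2.** Put

$$
h=h_{X_0}+\int_0^\infty h_{F_1(s)}(\cdot-s)\,ds+\int_0^\infty h_{F_2(s)}(\cdot-s)\,dW(s),
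$$

where the integrals are taken in $L^2(0,T;U)$ for each $T$. Only the values $s<t$ contribute to $h|_{(0,t)}$, which is thus $\mathcal F_t$-measurable. Taking limits of backward averages in time gives a progressively measurable version of $h$.

The bounded operator $k\mapsto\int_0^tS(t-\tau)Bk(\tau)d\tau$ commutes with both integrals. By (4.4), for $s<t$ it maps $h_V(\cdot-s)$ to $\Pi\mathcal T(t-s)V-S(t-s)\Pi V$. This proves (4.2).

Finally, $\mathcal T$ and $h_V$ vanish after time $\ell$. So (4.3) follows from the Cauchy–Schwarz inequality for the terms containing $F_1$, and from Itô's isometry for those containing $F_2$. $\square$

## 5. A fundamental inequality for free waves

We now turn to the converse. Stabilizability of the stochastic system forces an inequality on deterministic free waves.

**Proposition 5.1.** *Let $|a_4|\ge\sigma>0$, and let (1.1) be stabilizable at a rate $\mu>-\sigma^2/2$. Put $\ell=L_\sigma(\mu)$. Then all complex free waves $u$ of finite energy and all $\chi\in L^2(0,\ell;\mathbb C)$ satisfy*

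$$
\Big|\int_0^\ell\chi(r)u'(r)dr\Big|_{L^2(G)}^2\le C|\chi|_{L^2}^2\,\|u\|_1\big(\|u\|_0+|\mathcal Cu|_{L^2(0,\ell;U)}\big).\tag{5.1}
$$

*Proof.* By separating real and imaginary parts, and by (F1), density and homogeneity, we may assume that $\chi$ and $u$ are real, that $u$ involves finitely many eigenfunctions, and that $\|u\|_1=1$. Put

$$
\varepsilon=\|u\|_0+|\mathcal Cu|_{L^2(0,\ell;U)} .
$$

Then $\varepsilon\le C$. All constants below are independent of $u$.

**Step 1.** Let $\mathbf y_0=(y_0,0)$ with $|y_0|_{L^2(G)}=1$, and let $h$ be given by Lemma 3.1. For $0\le r\le\ell$, set

$$
\xi(t,r)=\langle y(t),u(r)\rangle,\qquad\zeta=\xi_r=\langle y(t),u'(r)\rangle,\qquad\eta(t,r)=\langle\hat y(t),u(r)\rangle .
$$

These functions are smooth in $r$. By (3.2),

$$
d\xi=\eta\,dt+a_4\xi\,dW,\qquad d\zeta=\eta_r\,dt+a_4\zeta\,dW,\qquad d\eta=(\zeta_r+b_2)\,dt+b_3\,dW,
$$

where $b_2=\langle a_2y,u(r)\rangle+\langle h,\mathcal Cu(r)\rangle_U$ and $b_3=\langle a_3y,u(r)\rangle$. Moreover,

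$$
|\xi|\le\varepsilon|\mathbf y|_H,\qquad|\zeta|,|\eta|\le|\mathbf y|_H,\qquad|b_2|_{L^2(0,\ell)}+|b_3|_{L^2(0,\ell)}\le C\varepsilon(|\mathbf y|_H+|h|_U).\tag{5.2}
$$

The functions $p=\frac12(\zeta-\eta)$ and $q=\frac12(\zeta+\eta)$ satisfy

$$
\begin{aligned}
dp&=\big(-p_r-\tfrac12b_2\big)dt+\tfrac12(a_4\zeta-b_3)\,dW,\\
dq&=\big(q_r+\tfrac12b_2\big)dt+\tfrac12(a_4\zeta+b_3)\,dW .
\end{aligned}
$$

**Step 2.** With the weights (3.3), put

$$
\Lambda(t)=\mathbb E\int_0^\ell(\alpha p^2+\beta q^2)dr,\qquad\Theta(t)=\mathbb E\int_0^\ell w\,\xi\eta\,dr,\qquad\mathcal R(t)=\mathbb E\big(|\mathbf y|_H^2+|h|_U^2\big).
$$

We have $\alpha(\ell)=\beta(0)=0$ and $\alpha,\beta\ge0$. Hence the boundary terms $[-\alpha p^2+\beta q^2]_{r=0}^{r=\ell}$ are nonnegative, and

$$
\int_0^\ell(-2\alpha pp_r+2\beta qq_r)dr\ge\int_0^\ell(\alpha'p^2-\beta'q^2)dr .
$$

By (3.3),

$$
\alpha'p^2-\beta'q^2=-\mu(\alpha p^2+\beta q^2)-\tfrac\kappa2w(\zeta^2+\eta^2).
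$$

Since $a_4^2/4\ge\kappa$, the Itô correction in $\Lambda'$ is at least $\kappa\,\mathbb E\int_0^\ell w\zeta^2dr-C\varepsilon\mathcal R$. By (5.2), the terms containing $b_2$ are bounded by $C\varepsilon\mathcal R$. Thus, for almost every $t$,

$$
\Lambda'\ge-\mu\Lambda+\frac\kappa2\,\mathbb E\int_0^\ell w(\zeta^2-\eta^2)dr-C\varepsilon\mathcal R.\tag{5.3}
$$

Itô's formula and one integration by parts also give

$$
\Theta'=\mathbb E\int_0^\ell w(\eta^2-\zeta^2)dr+\mathbb E\big[w\xi\zeta\big]_{r=0}^{r=\ell}+\mathbb E\int_0^\ell\xi\big(wb_2+wa_4b_3-w'\zeta\big)dr.\tag{5.4}
$$

By (5.2), the last two terms, and $|\Theta|$ itself, are bounded by $C\varepsilon\mathcal R$. Adding $\kappa/2$ times (5.4) to (5.3) cancels the terms in $\zeta^2-\eta^2$. So $\Psi=\Lambda+\frac\kappa2\Theta$ satisfies

$$
\Psi'\ge-\mu\Psi-C\varepsilon\mathcal R .
$$

**Step 3.** Integration gives

$$
\Psi(0)\le e^{\mu T}\Psi(T)+C\varepsilon\mathcal J_\mu(\mathbf y_0,h).
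$$

We have $|\Psi(T)|\le C\,\mathbb E|\mathbf y(T)|_H^2$ and $\mathcal J_\mu\le C$. Hence $e^{\mu T}\Psi(T)\to0$ along some sequence $T\to\infty$, and $\Psi(0)\le C\varepsilon$.

At $t=0$ we have $\eta=0$, so $\Psi(0)=\frac14\int_0^\ell w\,\langle y_0,u'(r)\rangle^2dr$. As $\min_{[0,\ell]}w>0$, we conclude that

$$
\int_0^\ell\langle y_0,u'(r)\rangle^2dr\le C\varepsilon\qquad\text{whenever }|y_0|_{L^2(G)}=1 .
$$

The Cauchy–Schwarz inequality in $r$ and a supremum over $y_0$ give (5.1). $\square$

## 6. Observability estimate for the equation (2.1)

**Proposition 6.1.** *If (5.1) holds for some $\ell>0$, then $T_0\le\ell$.*

*Proof.* Fix $\delta>0$.

**Step 1.** Choose nonnegative, nonzero functions $\chi_0\in C_0^\infty(0,\ell)$ and $\varrho\in C_0^\infty(0,\delta)$, and put $\psi=\chi_0*\varrho$. Let $u$ be a free wave of finite energy. For $\lambda\in\mathbb R$, define the free wave

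$$
u_\lambda(r)=\int\varrho(s)e^{-i\lambda s}u(r+s)ds .
$$

Applying (5.1) to $u_\lambda$ and $\chi(r)=\chi_0(r)e^{-i\lambda r}$ gives

$$
\Big|\int\psi(t)e^{-i\lambda t}u'(t)dt\Big|^2\le C\|u_\lambda\|_1\big(\|u_\lambda\|_0+|\mathcal Cu_\lambda|_{L^2(0,\ell;U)}\big),\tag{6.1}
$$

with $C$ independent of $\lambda$. By Plancherel's theorem,

$$
\int_{\mathbb R}\|u_\lambda\|_k^2\,d\lambda=2\pi|\varrho|_{L^2}^2\|u\|_k^2\quad(k=0,1),
$$

$$
\int_{\mathbb R}|\mathcal Cu_\lambda|_{L^2(0,\ell;U)}^2d\lambda\le2\pi|\varrho|_{L^2}^2|\mathcal Cu|_{L^2(0,\ell+\delta;U)}^2 .
$$

Integrate (6.1) in $\lambda$, using Plancherel's theorem on the left and the Cauchy–Schwarz inequality on the right. This yields

$$
\int\psi^2|u'|^2dt\le C\|u\|_1\big(\|u\|_0+|\mathcal Cu|_{L^2(0,\ell+\delta;U)}\big).
$$

On the other hand, $\frac{d}{dt}\operatorname{Re}\langle u,u'\rangle=2|u'|^2-\|u\|_1^2$, and therefore

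$$
|\psi|_{L^2}^2\|u\|_1^2=2\int\psi^2|u'|^2dt+\int(\psi^2)'\operatorname{Re}\langle u,u'\rangle dt .
$$

The last integral is bounded by $C\|u\|_0\|u\|_1$. Consequently,

$$
\|u\|_1\le C\big(\|u\|_0+|\mathcal Cu|_{L^2(0,\ell+\delta;U)}\big).\tag{6.2}
$$

**Step 2.** We remove $\|u\|_0$ by the argument of [3]. Let $T=\ell+2\delta$, and let $\mathcal N$ be the space of complex free waves of finite energy with $\mathcal Cu=0$ on $(0,T)$. By (6.2) and Rellich's theorem, $\mathcal N$ has finite dimension.

Let $u\in\mathcal N$ and $0<s<\delta$. The wave $s^{-1}(u(\cdot+s)-u)$ has zero observation on $(0,\ell+\delta)$, and its $\|\cdot\|_0$ norm is at most $\|u\|_1$. By (6.2), these quotients are bounded in energy as $s\to0$. Hence $u'$ has finite energy, and so $u'\in\mathcal N$.

If $\mathcal N\ne\{0\}$, differentiation therefore has an eigenvector $e^{cr}\varphi$ in $\mathcal N$. Then $\varphi$ is an eigenfunction of $A$ with $\mathcal C\varphi=0$, contrary to (F3). Thus $\mathcal N=\{0\}$.

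Suppose now that $\|u_k\|_1=1$ and $\mathcal Cu_k\to0$ in $L^2(0,T;U)$. Every weak limit point of $(u_k)$ lies in $\mathcal N$, so $\|u_k\|_0\to0$. This contradicts (6.2). By (F2), $T_0\le\ell+2\delta$. Since $\delta$ is arbitrary, the proof is complete. $\square$

## 7. Proofs of the main results

*Proof of Theorem 2.1.* Part 2) follows from Propositions 5.1 and 6.1. We prove part 1) in three steps. Fix $\ell$ with $T_0<\ell<L_\sigma(\mu)$, and let $w$ and $\vartheta$ be as in Lemma 3.2. On $\mathcal K$ we use the equivalent norm

$$
|\phi|_w^2=\int_0^\ell w(r)|\phi(r)|_{\mathcal V}^2\,dr .
$$

The integer $N$ in the definition of $\mathcal V$ will be chosen in Step 2. A bounded operator on the scalar space $L^2_w=L^2((0,\ell),w\,dr)$ acts on $\mathcal K=L^2_w\otimes\mathcal V$ with the same norm. The constants in Steps 1 and 2 are therefore independent of $\mathcal V$ and $N$.

**Step 1.** Put $O_i(\tau)=\Xi\,\mathcal T(\tau)D_i$ for $i=0,1$. Both operators vanish for $\tau\ge\ell$, and

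$$
O_0(\tau)\phi=\tfrac12\big(\phi(\cdot-\tau)+\phi(\cdot+\tau)\big),\qquad|O_1(\tau)\phi|_w\le C|\mathcal I\phi|_w .
$$

Expanding the square and changing variables, we find

$$
\begin{aligned}
\sigma^2\int_0^\ell e^{\mu\tau}|O_0(\tau)\phi|_w^2d\tau={}&\kappa\int_0^\ell|\phi(r)|^2\int_0^\ell e^{\mu|r-s|}w(s)\,ds\,dr\\
&+\frac\kappa2\int_0^\ell\!\!\int_0^\ell e^{\mu|r-s|/2}\,w\Big(\frac{r+s}2\Big)\langle\phi(r),\phi(s)\rangle\,dr\,ds .
\end{aligned}
$$

By (3.4), the first term is at most $\vartheta|\phi|_w^2$. The second equals $\langle K\phi,\phi\rangle_w$, where $K$ is an integral operator with bounded kernel. Both $K$ and $\mathcal I$ are compact on the scalar space $L^2_w$.

**Step 2.** Let $Q_N$ be the orthogonal projection of $L^2_w$ onto the orthogonal complement of the polynomials of degree at most $N$. These projections are self-adjoint and tend strongly to zero. By compactness,

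$$
\epsilon_N:=\|KQ_N\|+\|\mathcal IQ_N\|\longrightarrow0 .
$$

Step 1 gives

$$
\sigma^2\int_0^\ell e^{\mu\tau}|O_0(\tau)Q_N\phi|_w^2d\tau\le(\vartheta+\epsilon_N)|\phi|_w^2,\qquad|O_1(\tau)Q_N\phi|_w\le C\epsilon_N|\phi|_w.\tag{7.1}
$$

Consider the Hilbert space of adapted $\mathcal K$-valued processes $\xi$ with $[\xi]_\mu<\infty$, the norm being computed with $|\cdot|_w$. On it, define

$$
\begin{aligned}
(\mathcal L\xi)(t)={}&\int_0^ta_2(s)O_1(t-s)Q_N\xi(s)\,ds\\
&+\int_0^t\big(a_4(s)O_0(t-s)+a_3(s)O_1(t-s)\big)Q_N\xi(s)\,dW(s).
\end{aligned}
$$

By Itô's isometry, the bound $|a_4|\le\sigma$ and (7.1), the term containing $a_4$ has squared norm at most

$$
\mathbb E\int_0^\infty e^{\mu s}\,\sigma^2\int_0^\ell e^{\mu\tau}|O_0(\tau)Q_N\xi(s)|_w^2\,d\tau\,ds\le(\vartheta+\epsilon_N)[\xi]_\mu^2 .
$$

The other two terms have norm at most $C\epsilon_N[\xi]_\mu$, by Young's inequality and Itô's isometry. Hence

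$$
\|\mathcal L\|\le(\vartheta+\epsilon_N)^{1/2}+C\epsilon_N .
$$

We fix $N$ so large that $\|\mathcal L\|<1$.

**Step 3.** Given $\mathbf y_0\in H$, Lemma 4.1 provides $X_0\in\mathcal X$ with $\Pi X_0=\mathbf y_0$. Let $\xi$ be the solution of

$$
\xi=\Xi\,\mathcal T(\cdot)X_0+\mathcal L\xi,
$$

so that $[\xi]_\mu\le C|X_0|$. Put

$$
F_1=a_2D_1Q_N\xi,\qquad F_2=(a_4D_0+a_3D_1)Q_N\xi,
$$

and let $X$ and $h$ be given by Proposition 4.1. Applying $\Xi$ to (4.1) shows that $\Xi X=\xi$.

Set $\mathbf y=(y,\hat y)=\Pi X$, so that $y=P\xi$. The difference $\xi-Q_N\xi$ is a polynomial in $r$ of degree at most $N$. Since $a_2,a_3,a_4$ are scalars, Lemma 4.2 gives

$$
y=PQ_N\xi,\qquad\Pi F_1=(0,a_2y),\qquad\Pi F_2=(a_4y,a_3y).
$$

Thus (4.2) is exactly (3.1) with $g=0$, and $\mathbf y$ is the solution of (1.1) with control $h$. By (4.3), $\mathcal J_\mu(\mathbf y_0,h)\le C|X_0|^2<\infty$. $\square$

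*Proof of Theorem 2.2.* If $T_0=\infty$, Theorem 2.1 excludes every positive rate.

Let $T_0<\infty$, and let $\bar\mu$ be the unique root of $L_\sigma(\bar\mu)=T_0$. By Theorem 2.1, the system is stabilizable at every rate in $(-\sigma^2/2,\bar\mu)$ and at no rate above $\bar\mu$. So $\mu_*=\bar\mu$. This number is positive exactly when $T_0<L_\sigma(0)=4/\sigma^2$, and zero when equality holds.

The denominator in (2.2) equals $\kappa\big(\rho^2+2(1+\mu/\kappa)\rho+1\big)$. Integration gives

$$
L_\sigma\big(\kappa(\cosh\theta-1)\big)=\frac{\theta}{\kappa\sinh\theta}\quad(\theta>0),\qquad L_\sigma\big(\kappa(\cos\theta-1)\big)=\frac{\theta}{\kappa\sin\theta}\quad(0<\theta<\pi).
$$

In the first case, $L_\sigma(\mu_*)=T_0$ means $\kappa=\theta/(T_0\sinh\theta)$, and so $\mu_*=\kappa(\cosh\theta-1)=\frac\theta{T_0}\tanh\frac\theta2$. The second case is computed in the same way. $\square$

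*Proof of Corollary 2.1.* If a control gives $\mathbf y(T)=0$, its extension by zero gives $\mathbf y(t)=0$ for all $t\ge T$. Null controllability would thus imply stabilizability at every rate. Part 2) of Theorem 2.1 would then give $T_0\le L_\sigma(\mu)$ for all large $\mu$. This is impossible, because $T_0>0$ and $L_\sigma(\mu)\to0$. $\square$

*Proof of Theorem 2.3.* Since $a_2=0$, the mean $\mathbb E\mathbf y$ solves (2.1) with control $\mathbb Eh$. For (2.1), null controllability and exact controllability are equivalent. So (1.1) is not null controllable at any $T<T_0$.

Let $T>T_0$, and use Section 4 with $\ell=T$ and $N=0$. We shall use $g$ to send each newly created wave toward the nearer end of $(0,\ell)$. Put

$$
D_2\phi=\big(\mathbf 1_{(\ell/2,\ell)}\phi,\ \mathbf 1_{(0,\ell/2)}\phi\big).
$$

Then $\Pi D_2\phi=(P\phi,\hat P(\varsigma\phi))$, where $\varsigma(r)=\operatorname{sgn}(r-\ell/2)$. Choose $X_0$ with $\Pi X_0=\mathbf y_0$, and solve, by Picard iteration on $[0,\ell]$,

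$$
X(t)=\mathcal T(t)X_0+\int_0^t\mathcal T(t-s)\,a_4D_2\Xi X(s)\,dW(s).\tag{7.2}
$$

For $0\le t\le\ell$, consider the closed subspace

$$
\mathcal X_t=\{(p,q)\in\mathcal X:\ p=0\text{ on }(0,t),\ \ q=0\text{ on }(\ell-t,\ell)\}.
$$

We have $\mathcal X_0=\mathcal X$, $\mathcal X_\ell=\{0\}$, and $\mathcal T(t-s)\mathcal X_s\subset\mathcal X_t$ for $s\le t$.

We also have $D_2\Xi\mathcal X_s\subset\mathcal X_s$. For $s\le\ell/2$, this follows from the definition of $D_2$. For $s>\ell/2$ and $(p,q)\in\mathcal X_s$, the sum $p+q$ vanishes on $(\ell-s,s)$. Hence the two components of $D_2(p+q)$ vanish on $(0,s)$ and on $(\ell-s,\ell)$, respectively.

Every Picard iterate of (7.2), starting from $\mathcal T(t)X_0$, therefore lies in $\mathcal X_t$ at time $t$. It follows that $X(\ell)=0$.

Apply Proposition 4.1 with $F_1=0$ and $F_2=a_4D_2\Xi X$, extended by zero after time $\ell$. Then $\mathbf y=\Pi X$ solves (3.1) with the resulting control $h$ and with

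$$
g=a_4\hat P(\varsigma\,\Xi X)-a_3y\in L^2_{\mathbb F}(0,T;H^{-1}(G)).
$$

It satisfies $\mathbf y(T)=\Pi X(\ell)=0$. $\square$

## 8. Further comments and open problems

- **Coefficients depending on $x$.** Both halves of the proof use that $a_4$ commutes with $A$. The construction of controls needs the same property of $a_2$ and $a_3$. For a smooth $a_4=a_4(x)$, the heuristic of Section 1 suggests replacing $\sigma^2T_0$ by the supremum of $\int a_4^2\,dt$ over the pieces of rays that avoid $\Gamma_0$. We have not proved that the resulting condition is necessary or sufficient.

- **Feedback laws.** Our stabilizing control is generated causally by the auxiliary system (4.1), and it uses the coefficients and the past of $W$. Part 2) of Theorem 2.1 applies to all adapted controls, so it also limits every feedback law for which $\mathcal J_\mu$ is finite. We do not know whether rates close to $\mu_*$ can be obtained from boundary measurements alone.

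- **Other notions of decay.** The constant $4$ comes from a balance of second moments. It would be interesting to find the threshold for the $p$-th moment, and to decide whether there is any threshold for almost sure stabilization.
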